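# Partial Separability for Convex Groups of Optimal Transport Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal transport is widely used to align distributions, but a composition of optimal maps is usually not optimal. Exact formulas for distances and barycenters therefore rely on special families of maps. The standard examples, coordinatewise and radial maps, are closed under composition, inversion and averaging. We determine the structure of such *convex groups*. Borrowing from domain adaptation the split into an invariant block and changing components, we show without smoothness assumptions that, near each point of a dense open set, every convex group fixes a block of coordinates and moves the others by increasing functions of one variable. On the line, we classify all closed convex groups. In $\mathbb R^d$, we classify the maximal groups in which analytic maps are dense: they are products of spectral groups attached to isoparametric submanifolds of types A, B and D. The two standard examples complete this list in the plane, and further groups appear in dimension three.

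## 1 Introduction

Suppose that each domain $u$ arises by deforming a template, so that its law is $\mu_u=(T_u)_\#\mu$. Optimal transport recovers the true correspondence between domains $u$ and $u'$ when $T_{u'}\circ T_u^{-1}$ is a *Brenier map*, that is, the gradient of a convex function (Brenier, 1991).

Without restrictions on the deformations, this fails in dimension two and higher. If any domain may serve as the template, the deformations should form a group of Brenier maps. If interpolated domains are to remain in the model, that group should be convex. For $S,T$ in such a group, and assuming finite second moments, cyclical monotonicity gives

$$W_2(S_\#\mu,T_\#\mu)=\|S-T\|_{L^2(\mu)}.\tag{1}$$

Aldroubi, Li and Rohde (2021) studied groups of Brenier maps as generative models. They set the goal of understanding the convex ones on the line, and obtained partial results in higher dimensions. To our knowledge, no classification was known in any dimension.

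Our latent model comes from Kong et al. (2023). They model a domain as a componentwise monotone change of some latent variables, with the remaining block invariant. They isolate the changing variables by subtracting a reference domain and using linearly independent differences to eliminate mixed derivatives. We also subtract a reference domain, with transport potentials in place of log-densities.

(1) We prove that every convex group has this latent structure (Theorems 1 and 2). (2) We classify the closed convex groups on the line (Theorem 3). (3) We classify the maximal convex groups on $\mathbb R^d$ under an analyticity assumption (Theorem 4), and show that smoothness cannot replace it.

## 2 Related Work

Families with pairwise optimal maps are called *admissible* by Boissard et al. (2015) and *compatible* by Panaretos and Zemel (2020, Section 2.3.2). These works discuss coordinatewise and radial examples, and the observation that compatible maps have commuting Jacobians belongs to this literature. The same examples underlie recent algorithms for variational inference (Jiang et al., 2023; Ghafourpour et al., 2026).

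The closest converse is due to Aldroubi et al. (2021). For $d\ge2$, they show that a deformation compatible with the transport transform of *every* signal consists of a translation and an isotropic scaling. They also give a larger planar family for restricted signals. We require compatibility only within the group.

Convexity of spectral functions is classical for matrices (Davis, 1957), Cartan decompositions (Lewis, 2000) and Jordan algebras (Baes, 2007). Thus the homogeneous examples below were already known to be Brenier maps. Our contribution is their maximality and the completeness of the list. Commuting Hessians also occur in submanifold geometry (Dajczer and Tojeiro, 2003). Our global argument uses Terng's theory of isoparametric submanifolds. From Kong et al. we take the model, but no theorem.

## 3 Invariant and Changing Variables for Optimal Transport

Let $\Omega\subseteq\mathbb R^d$ be open and convex. A *convex transport group* is a set $G$ satisfying the following assumptions.

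- **A1 (Optimality):** each $T\in G$ is a homeomorphism of $\Omega$ onto itself, and $T=\nabla\varphi_T$ for a convex function $\varphi_T$.
- **A2 (Consistency):** $G$ is a group under composition.
- **A3 (Interpolation):** $G$ is convex.

We seek coordinates $x=g(c,z)$ in which

$$T\,g(c,z)=g(c,f_T(z)),\qquad f_T(z)=\big(f_{T,1}(z_1),\dots,f_{T,r}(z_r)\big),\tag{2}$$

with every $f_{T,i}$ continuous and strictly increasing. For radial maps, the invariant variable $c$ is the direction and the changing variable $z$ is the radius.

**Domain differences.** Taking the identity as the reference domain, put

$$\psi_T=\varphi_T-\tfrac12|x|^2,\qquad v_T=\nabla\psi_T=T-\mathrm{id},\qquad N_x=\operatorname{span}\{v_T(x):T\in G\}.$$

The number $r(x)=\dim N_x$ counts the changing components at $x$.

**Parallel frames.** A *parallel frame* on a submanifold $M$ of codimension $r$ is a $d\times r$ matrix $E(c)$ whose columns form an orthonormal normal basis and whose derivatives along $M$ are tangent to $M$. The derivative of $c\mapsto E(c)z$ is then $-A_z(c)$, where $A_z$ is the shape operator. A complete connected smooth $M$ with such a frame is *isoparametric* if the eigenvalues of each $A_z(c)$ do not depend on $c$. We allow $M$ to be a point.

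We use the following facts (Terng, 1985; Palais and Terng, 1988, Chapter 6).

- **(I1)** After a choice of origin, $M=M_0\times\mathbb R^k$, where $M_0$ is compact, isoparametric, and contained in a sphere about the origin of $\mathbb R^{d-k}$.

Suppose now that $M$ is compact and lies in a sphere about the origin of a Euclidean space $V$.

- **(I2)** The sets $M_z=\{E(c)z:c\in M\}$ cover $V$. There is a finite reflection group $W$ on $\mathbb R^r$, the *Weyl group*, such that $M_z=M_{z'}$ if $z'\in Wz$, and the two sets are disjoint otherwise. The operators $-A_z(c)$ are simultaneously diagonalizable. Their eigenvalues are nonzero linear forms $\alpha(z)$, whose kernels are the mirrors of $W$.
- **(I3)** For every $W$-invariant polynomial $p$, the function $E(c)z\mapsto p(z)$ is a polynomial on $V$.
- **(I4)** If $W$ is a product of groups acting on orthogonal summands of $\mathbb R^r$, then $V$, $M$ and $E$ split as the corresponding products.

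**Spectral groups.** We call $(V,M,E)$ a *spectral space* if $W$ consists of

- all permutations of the $r\ge1$ coordinates (type A),
- all signed permutations, with $r\ge1$ (type B), or
- all signed permutations with an even number of sign changes, with $r\ge2$ (type D).

For an increasing homeomorphism $f$ of $\mathbb R$, required to be odd in types B and D, define

$$f^V(E(c)z)=E(c)\big(f(z_1),\dots,f(z_r)\big).\tag{3}$$

Let $G(V)$ be the set of these maps. A *spectral group* on $\mathbb R^d$ is a product $G(V_1)\times\dots\times G(V_m)$, for some choice of origin and some orthogonal decomposition into spectral spaces.

## 4 Structure of Convex Transport Groups

We first describe the changing components and the invariant block. We then give the global classifications.

### 4.1 Separability of the Changing Components

**Theorem 1.** *Assume A1–A3. Every orbit $Gx$ is convex and open in $x+N_x$. There is an orthonormal basis $e_1,\dots,e_r$ of $N_x$ such that, on this orbit,*

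$$T\Big(x+\sum_i z_ie_i\Big)=x+\sum_i f_{T,i}(z_i)e_i\qquad(T\in G),$$

*with every $f_{T,i}$ continuous and strictly increasing.*

Appendix A.2 contains the proof. In particular, a convex transport group that acts transitively is coordinatewise in one fixed orthonormal basis. The domains it generates then share a copula.

### 4.2 Existence of the Invariant Block

Theorem 1 treats each orbit separately. The next result shows that nearby orbits share the same functions $f_{T,i}$.

**Theorem 2.** *Assume A1–A3. The function $r$ is locally constant on a dense open set. Through each point $x_0$ of this set passes a connected $C^1$ submanifold $M$ of codimension $r=r(x_0)$, with a locally Lipschitz parallel frame $E$. For some open convex $Z\subseteq\mathbb R^r$ containing $0$, the map*

$$g(c,z)=c+E(c)z$$

*is a homeomorphism from $M\times Z$ onto an open $G$-invariant set, and (2) holds for every $T\in G$.*

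The proof is in Appendix A.3.

There is no further local restriction. Let $M$ be smooth with a parallel frame, and let $g$ be a diffeomorphism on such a set $M\times Z$. Any componentwise increasing diffeomorphism $f$ of $Z$ defines a map through (2). Its Jacobian has blocks $\operatorname{diag}(f_i')$ and $(I-A_{f(z)})(I-A_z)^{-1}$. These are symmetric and positive definite, because the shape operators commute by the Ricci equation.

### 4.3 Classification on the Line

Let $F\subseteq\mathbb R$ be closed, and let $\Gamma$ be a set of affine bijections between components of $\mathbb R\setminus F$. Write $G(F,\Gamma)$ for the increasing homeomorphisms of $\mathbb R$ that fix $F$ pointwise and commute with each $\gamma\in\Gamma$ on its domain. Write $\mathrm{Aff}_+$ for the increasing affine maps.

**Theorem 3.** *Assume A1–A3 with $\Omega=\mathbb R$. Let $F$ be the set of common fixed points of $G$, and let $\Gamma$ consist of all affine bijections between components of $\mathbb R\setminus F$ that commute with $G$. Either $G=\mathrm{Aff}_+$, or every member of $G(F,\Gamma)$ agrees on any given finite set with a member of $G$.*

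*Consequently, the convex groups that are pointwise closed among increasing homeomorphisms are exactly $\mathrm{Aff}_+$ and the groups $G(F,\Gamma)$.*

The proof is in Appendix A.4.

### 4.4 Classification in Every Dimension

**Theorem 4.** *Let $\Omega=\mathbb R^d$, and consider the following assumption.*

- **A4 (Analytic density):** *the real-analytic diffeomorphisms in $G$ are pointwise dense in $G$.*

*(a) Every spectral group satisfies A1–A4 and is maximal among all groups satisfying A1–A3.*

*(b) Every group satisfying A1–A4 is contained in a spectral group.*

The proof is in Appendix A.5. No symmetry is assumed in the theorem. The Weyl group arises because the maps must be invertible at the focal points of $M$.

## 5 Spectral Transport between Domains

Two known results make the list explicit. A compact, full, irreducible isoparametric submanifold of codimension at least three is a principal orbit of the isotropy representation of a symmetric space (Thorbergsson, 1991). Isoparametric hypersurfaces of spheres with three principal curvatures come from $3\times3$ Hermitian matrices over $\mathbb R,\mathbb C,\mathbb H,\mathbb O$ (Cartan, 1939). The spectral spaces are therefore as follows.

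| Type | $r$ | Space $V$ | Changing components |
|---|---|---|---|
| A | 1 | $\mathbb R$ | $x$ |
| B | 1 | $\mathbb R^m$, $m\ge2$ | $\lVert x\rVert$ |
| A | 2 | $\mathbb R\oplus\mathbb R^m$, $m\ge2$ | $(t\pm\lVert y\rVert)/\sqrt2$ |
| D | 2 | $\mathbb R^p\oplus\mathbb R^q$, $p,q\ge2$ | $(\lVert x\rVert\pm\lVert y\rVert)/\sqrt2$ |
| B | 2 | Ambient space of an isoparametric hypersurface of a sphere with four principal curvatures | For instance, those of Example 1 |
| A | $\ge3$ | Hermitian $r\times r$ matrices over $\mathbb R,\mathbb C,\mathbb H$, or over $\mathbb O$ if $r=3$ | Eigenvalues |
| B, D | $\ge3$ | Isotropy representation of a symmetric space with that Weyl group | Cartan coordinates, such as singular values |

Up to isometry, the plane has two spectral groups: coordinatewise and radial. The space $\mathbb R^3$ has four: coordinatewise, cylindrical, radial, and the functional calculus of symmetric $2\times2$ matrices.

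On a spectral space, alignment is a one-dimensional problem. For any template $\mu$, let $\nu$ be the law of a uniformly chosen coordinate $z_i$, with a random sign in types B and D. The corresponding law for $f^V_\#\mu$ is $f_\#\nu$. Quantile matching therefore recovers $f$ on the support of $\nu$, and (1) becomes

$$W_2^2(f^V_\#\mu,\,h^V_\#\mu)=r\int(f-h)^2\,d\nu .$$

## 6 Examples

**Example 1 (Clifford systems).** Let $P_0,\dots,P_m$ be symmetric matrices on $\mathbb R^{2l}$ with $P_iP_j+P_jP_i=2\delta_{ij}I$, where $1\le m<l-1$. For generic $x$, put

$$s=\Big(\sum_i\langle P_ix,x\rangle^2\Big)^{1/2},\qquad x_\pm=\tfrac12\Big(x\pm s^{-1}\sum_i\langle P_ix,x\rangle P_ix\Big).$$

The regular level sets of $s$ in the unit sphere are isoparametric with four principal curvatures (Ferus et al., 1981). We have $|x_\pm|^2=(|x|^2\pm s)/2$ and $\nabla|x_\pm|=x_\pm/|x_\pm|$, so (3) reads

$$f^V(x)=f(|x_+|)\frac{x_+}{|x_+|}+f(|x_-|)\frac{x_-}{|x_-|}.$$

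Infinitely many of these hypersurfaces are inhomogeneous. Hence the invariant block of a maximal group need not be an orbit of any group of isometries.

**Example 2 (Smoothness does not replace A4).** Let $K$ be a solid noncircular ellipse in the plane, with nearest-point projection $\pi$ and distance function $\delta$. Let $f$ be an increasing smooth diffeomorphism of $[0,\infty)$ that equals the identity near $0$. Define $T=\mathrm{id}$ on $K$, and elsewhere

$$T(x)=\pi(x)+f(\delta(x))\frac{x-\pi(x)}{\delta(x)}.$$

This is the gradient of $\frac12(|x|^2-\delta^2)+\int_0^\delta f$, a sum of two convex functions. These smooth maps satisfy A1–A3.

The group is not radial, since the normals of $K$ are not concurrent. It is not coordinatewise, since it would then fix a rectangle containing $K$. It therefore lies in no spectral group.

## 7 Conclusion

Consistency and interpolation force optimal transport maps to have an invariant block and monotone changing components. This yields all closed convex groups on the line and, under analytic density, all maximal ones in every dimension. Without A4, our description for $d\ge2$ is orbitwise and local. Compatible families that are not groups are outside the scope of these results.

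## A Appendix

### A.1 Orbits and regularization

**Lemma 1.** *For any convex group of homeomorphisms of $\Omega$, each orbit $Gx$ is convex and open in its affine hull $x+N_x$. In particular, $N_y=N_x$ for $y\in Gx$.*

*Proof.* The orbit is convex because $G$ is, so it has a relative interior point $y$. Each $T$ maps a relative neighborhood of $y$ continuously and injectively into $Gx$. By invariance of domain, $Ty$ is also a relative interior point. ∎

**Lemma 2.** *Under A1–A3, the bi-Lipschitz members of $G$ form a convex subgroup $G_0$. It is pointwise dense in $G$ and has the same orbits.*

*Proof.* A bi-Lipschitz member satisfies $DT\succeq\delta I$ almost everywhere for some $\delta>0$. Thus $G_0$ consists exactly of the Lipschitz, strongly monotone members, and it is a convex subgroup.

For $T\in G$, put $T_\varepsilon=(1-\varepsilon)T+\varepsilon\,\mathrm{id}$. This map is strongly monotone, so $T_\varepsilon^{-1}$ is Lipschitz. Hence $(1-\eta)T_\varepsilon^{-1}+\eta\,\mathrm{id}$ belongs to $G_0$, and it tends to $T_\varepsilon^{-1}$ as $\eta\downarrow0$.

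Let $y=Tx$. The convex function $\varphi_T-\langle y,\cdot\rangle$ has $x$ as its unique minimizer. On any small closed ball about $x$, the function $(1-\varepsilon)\varphi_T+\frac\varepsilon2|\cdot|^2-\langle y,\cdot\rangle$ therefore has an interior minimizer for small $\varepsilon$. So $T_\varepsilon^{-1}y\to T^{-1}y$. As $T^{-1}$ is an arbitrary member of $G$, density follows.

By density, $G_0$ and $G$ define the same spaces $N_y$. By Lemma 1, the $G_0$-orbits partition the connected set $Gx$ into relatively open sets, so there is only one. ∎

### A.2 Proof of the separability of the changing components

The first assertion of Theorem 1 is Lemma 1. For the second, we show that Jacobians commute at a single point, and then use averages of domains to compare different points.

**Step 1.** Identify $O=Gx$ with an open convex subset of $\mathbb R^r$. Each $v_T$ is tangent to $O$. Thus $T|_O$ is the gradient of a convex function, which differs from $\varphi_T|_O$ by an affine function. We work on $O$ with the group $G_0$, which acts transitively by Lemma 2.

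Bi-Lipschitz maps preserve null sets, so the chain rule holds almost everywhere. For $S,R\in G_0$, the matrix

$$D(S\circ R^{-1})(Ry)=DS(y)\,DR(y)^{-1}$$

is symmetric, as are its two factors. Hence $DS(y)$ and $DR(y)$ commute. Since $DS(Ty)=D(S\circ T)(y)\,DT(y)^{-1}$, we obtain, for any $R,S,T\in G_0$,

$$[DS(Ty),DR(y)]=0\quad\text{for almost every }y.\tag{4}$$

**Step 2.** Fix $y_0,y_0'\in O$. Choose $T_0,\dots,T_r\in G_0$ so that the points $T_jy_0$ span a simplex containing $y_0'$ in its interior. For $y$ near $y_0$, the simplex with vertices $T_jy$ contains a fixed neighborhood of $y_0'$.

Apply (4) to $T=\sum_jt_jT_j$, with $t$ in the standard simplex. For fixed $y$, the map $t\mapsto\sum_jt_jT_jy$ is an affine bijection between simplices. Fubini's theorem gives $[DS(y'),DR(y)]=0$ for almost every $(y,y')$ near $(y_0,y_0')$. This therefore holds almost everywhere in $O\times O$.

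**Step 3.** The essential values of all the matrices $DS$, for $S\in G_0$, now form a commuting family of symmetric matrices. Choose an orthonormal basis that diagonalizes them. Since $O$ is convex and $S$ is Lipschitz, the $i$th component of $S$ depends only on $z_i$.

This property passes to $G$ by pointwise density. The resulting functions are continuous and nondecreasing, and injectivity makes them strictly increasing. ∎

### A.3 Proof of the existence of the invariant block

The function $r$ is lower semicontinuous and takes finitely many values. In any open set, it is locally constant near a point where it is largest. This proves the first assertion of Theorem 2. We next construct $M$ as a level set of domain differences, and then carry the action on one orbit along $M$.

**Step 1.** Choose $T_1,\dots,T_r\in G_0$ such that the vectors $v_{T_k}(x_0)$ form a basis of $N_{x_0}$. They form a basis of $N_y$ for all nearby $y$. Thus $\Psi=(\psi_{T_1},\dots,\psi_{T_r})$ is a $C^1$ submersion near $x_0$, and its level sets have tangent spaces $N_y^\perp$. Take a $C^1$ coordinate box in which these level sets are slices. Let $M$ be the slice through $x_0$.

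For $S\in G_0$, the matrix $DS(y)$ is symmetric wherever it exists. It preserves $N_y$, because $S$ preserves the orbit of $y$. For $S,T\in G_0$, it follows that, almost everywhere,

$$\nabla\langle v_S,v_T\rangle=(DS-I)v_T+(DT-I)v_S\in N_y,$$

$$\nabla(\psi_T\circ S)(y)=DS(y)\,v_T(Sy)\in N_y .$$

Both functions are locally Lipschitz, so both are constant on every slice. By density, $\langle v_S,v_T\rangle$ is constant on $M$ for all $S,T\in G$.

**Step 2.** Apply Theorem 1 at $x_0$ to obtain $e_i$ and $f_T$. Define the columns of $E$ as the constant linear combinations of the $v_{T_k}$ that equal $e_1,\dots,e_r$ at $x_0$. By Step 1, they are orthonormal on $M$, and $E^\top v_T$ is constant on $M$. Therefore

$$Tc=c+E(c)f_T(0)\qquad(c\in M,\ T\in G).$$

Let $Z=\{f_S(0):S\in G\}$, which is open and convex. For $z=f_S(0)$,

$$T\,g(c,z)=TSc=g(c,f_{TS}(0))=g(c,f_T(z)).$$

This is (2).

**Step 3.** Given $z\in Z$, we may choose $S\in G_0$ with $f_S(0)=z$. If $c(t)$ is a $C^1$ curve in $M$, then $Sc(t)=c(t)+E(c(t))z$ lies in a level set of every $\psi_T$ with $T\in G_0$. Its derivative is therefore almost everywhere orthogonal to $N_{Sc(t)}=N_{c(t)}$. Since $Z$ is open, $E$ is parallel.

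Finally, shrink $M$ so that $c'-c\notin N_c$ for distinct $c,c'\in M$. This is possible because $M$ is $C^1$. Distinct points of $M$ then lie in distinct orbits, so $g$ is injective. By invariance of domain, it is a homeomorphism onto an open set. ∎

### A.4 Proof of the classification on the line

The groups $\mathrm{Aff}_+$ and $G(F,\Gamma)$ are convex and closed directly from their definitions.

Let $G$ be as in Theorem 3, so that $G\subseteq G(F,\Gamma)$. By Lemma 1, its nontrivial orbits are the components of $\mathbb R\setminus F$. For $x\notin F$, let $\ell_x$ be the nonzero function $T\mapsto Tx-x$ on $G$.

We apply Lemma 1 to the diagonal action on tuples $\mathbf x=(x_1,\dots,x_k)$. The orbit $G\mathbf x$ is open in $\mathbf x+N_{\mathbf x}$, where $N_{\mathbf x}^\perp$ is the space of linear relations among the $\ell_{x_i}$. We determine these relations first.

**Step 1: relations with two terms.** We claim that $\ell_y=a\ell_x$ exactly when $y=\gamma x$ for some $\gamma\in\Gamma$ of slope $a$. Commutation with $\gamma$ gives one direction. For the other, put $\gamma(s)=y+a(s-x)$. Then $\gamma(Sx)=Sy$ for all $S\in G$. So $\gamma$ maps $Gx$ onto $Gy$, and $T\gamma(Sx)=TSy=\gamma T(Sx)$.

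**Step 2: longer relations.** Suppose that $\ell_{x_1},\dots,\ell_{x_k}$ is a minimal dependent set with $k\ge3$. Then $G\mathbf x$ is open in a hyperplane $\sum_i a_iy_i=b$ with all $a_i\ne0$. Every $T\in G$ satisfies $\sum_i a_iT(y_i)=b$ on this orbit.

Change $(y_1,y_2,y_3)$ by $(s/a_1,\,t/a_2,\,-(s+t)/a_3)$. For small $s,t$, this gives

$$u_1(s)+u_2(t)=u_3(s+t),$$

where $u_i$ is the corresponding rescaled increment of $T$ at $y_i$, and $u_i(0)=0$. Thus the $u_i$ coincide and are locally additive. Being continuous, they are linear near $0$. The same applies to any three indices, so $G$ acts affinely on each interval $Gx_i$.

A bounded interval has no nontrivial increasing affine bijection. On a half-line, such bijections are dilations about the endpoint, so all its functions $\ell_x$ are proportional. At most two components are half-lines, while the $k\ge3$ functions $\ell_{x_i}$ are pairwise nonproportional. Hence $Gx_1=\mathbb R$ and $G\subseteq\mathrm{Aff}_+$.

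The orbit of $(x_1,x_2)$ is open in $\mathbb R^2$. So $G$ is an open subgroup of the connected group $\mathrm{Aff}_+$, and equals it.

**Step 3: interpolation.** If $G\ne\mathrm{Aff}_+$, all relations are generated by those in Step 1. Fix $T\in G(F,\Gamma)$ and a tuple $\mathbf x$ with entries outside $F$. Put $\mathbf x(t)=(1-t)\mathbf x+tT\mathbf x$ for $0\le t\le1$.

Since $(1-t)\mathrm{id}+tT\in G(F,\Gamma)$, we have $x_j(t)=\gamma x_i(t)$ exactly when $x_j=\gamma x_i$. Consequently $N_{\mathbf x(t)}=N_{\mathbf x}$ and $\mathbf x(t)\in\mathbf x+N_{\mathbf x}$. The orbits $G\mathbf x(t)$ are thus open subsets of a single affine space. They cover a segment, so they coincide. Hence $T\mathbf x\in G\mathbf x$. ∎

### A.5 Proof of the classification in every dimension

Both parts of Theorem 4 use the following observation.

**Lemma 3.** *In the setting of (I2), suppose that $S=\mathrm{id}+\nabla\psi$, with $\psi\in C^1$, maps each space $E(c)\mathbb R^r$ into itself. Then $S(E(c)z)=E(c)h(z)$ for a map $h$ that does not depend on $c$ and commutes with $W$.*

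*Proof.* The derivative of $c\mapsto E(c)z$ is tangent to $M$, whereas $\nabla\psi(E(c)z)$ is normal. So $\psi(E(c)z)=\bar\psi(z)$ does not depend on $c$. By (I2), $\bar\psi$ is $W$-invariant. Take $h=\mathrm{id}+\nabla\bar\psi$. ∎

Steps 1 and 2 prove (a). For (b), Step 3 makes the invariant block complete, Step 4 shows that it is isoparametric, and Step 5 determines its Weyl group.

**Step 1: spectral groups satisfy A1–A4.** It suffices to treat one spectral space. First let $f$ be a polynomial with $f'\ge\varepsilon>0$ on $\mathbb R$, odd in types B and D. By (I3),

$$\varphi(E(c)z)=\sum_i\int_0^{z_i}f$$

is a polynomial on $V$. Off the mirrors, $(c,z)\mapsto E(c)z$ is a local diffeomorphism. Differentiating there gives $\nabla\varphi=f^V$, and this extends to all $(c,z)$ by continuity.

Off the mirrors, the Hessian of $\varphi$ has eigenvalues

$$f'(z_i)\qquad\text{and}\qquad\frac{\alpha(f(z_1),\dots,f(z_r))}{\alpha(z)}.\tag{5}$$

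Each $\alpha$ is proportional to $z_i-z_j$ or, when $f$ is odd, possibly to $z_i+z_j$ or $z_i$. All these eigenvalues are therefore at least $\varepsilon$, and $\nabla^2\varphi\succeq\varepsilon I$ everywhere.

Every admissible $f$ is a locally uniform limit of such polynomials. To see this, smooth $f$, approximate $\sqrt{f'}$ by a polynomial $q$, even if necessary, and integrate $q^2+\varepsilon$. Since $|E(c)z|=|z|$, the corresponding maps converge locally uniformly. Thus $f^V$ is well defined, continuous, and the gradient of a convex function.

The assignment $f\mapsto f^V$ respects composition and convex combinations, which gives A1–A3. The polynomial members above are analytic diffeomorphisms, which gives A4.

**Step 2: maximality.** Let $G$ be a spectral group, with product data $M,E,W$. Let $H\supseteq G$ satisfy A1–A3. Call $z$ *generic* if it lies on no mirror and its coordinates in blocks of type D are nonzero.

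Fix $x=E(c)z$ with $z$ generic. Near $x$, the columns of $E$ define smooth fields $e_i(y)$. They span $N_y^G$, since the values of the scalar functions at the coordinates can be varied independently.

Choose $T\in G$ from smooth scalar functions that fix the coordinates $z_i$ and have distinct derivatives greater than $1$ there. By (5), each $e_i(y)$ is an eigenvector of $DT(y)$ with a simple eigenvalue, for $y$ near $x$.

Apply Theorem 1 to $H$. For $y\in Hx$ near $x$, the restriction of $DT(y)$ to $N_x^H$ is diagonal in a fixed basis. Moreover, $e_i(y)\in N_y^G\subseteq N_x^H$. Each $e_i(y)$ is therefore a vector of this basis up to sign, and is locally constant on $Hx$.

Since $y\in\operatorname{span}\{e_i(y)\}$, a neighborhood of $x$ in $Hx$ lies in $E(c)\mathbb R^r$. Hence $N_x^H=E(c)\mathbb R^r$, and $H$ acts componentwise on $Hx$ in the basis $E(c)$.

By continuity, Lemma 3 applies to each $S\in H$ and to its inverse. The resulting homeomorphism $h$ is componentwise near every generic point. The nongeneric points lie in finitely many hyperplanes. So, for $j\ne i$, the function $h_i$ is constant on almost every line in direction $j$, and by continuity on all such lines.

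Thus $h_i$ is an increasing homeomorphism depending only on $z_i$. Commutation with $W$ makes the $h_i$ equal within each block, and odd in types B and D. Therefore $S\in G$.

**Step 3: a complete invariant block.** Let $G$ satisfy A1–A4. Its analytic diffeomorphisms form a convex subgroup, since their Jacobians are positive definite. By (3), a homeomorphism that is a pointwise limit of members of a spectral group belongs to that group. We may therefore assume that all members of $G$ are analytic diffeomorphisms.

Let $r=\max_x r(x)$. The case $r=0$ is trivial. Otherwise, choose $x_0$ attaining the maximum, and choose $T_1,\dots,T_r$ and $\Psi$ as in Appendix A.3. Let $U$ be the open set where the $v_{T_k}$ are independent. Let $M$ be the connected component through $x_0$ of

$$U\cap\{\Psi=\Psi(x_0)\}.$$

Step 1 of Appendix A.3 applies near every point of $M$. In particular, the Gram matrix of the $v_{T_k}$ is constant on $M$. The closure of $M$ therefore lies in $U$. So $M$ is a closed analytic submanifold, and hence is complete.

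The same argument provides a global parallel frame and gives (2) on $M\times Z$. Define

$$f_T(z)=E(x_0)^\top\big(T\,g(x_0,z)-x_0\big)\qquad(z\in\mathbb R^r).$$

By analytic continuation in $z$, these maps are componentwise, they form a convex group of diffeomorphisms of $\mathbb R^r$, and (2) holds on $M\times\mathbb R^r$. Their components have positive derivatives.

**Step 4: constant principal curvatures.** The derivative of $g$ is singular at $(c,z)$ exactly when

$$P_c(z):=\det(I-A_z(c))=0.$$

Differentiating (2) shows that every $f_T$ preserves the zero set of $P_c$. This set has empty interior, because $P_c$ is a polynomial with $P_c(0)=1$.

Put $\Delta(z)=\det[f_{T_1}(z)-z,\dots,f_{T_r}(z)-z]$, so that $\Delta(0)\ne0$. If $\Delta(z)\ne0$, then the orbit of $z$ is open by Lemma 1. Consequently,

$$P_c(z)=0\ \Longrightarrow\ \Delta(z)=0 .$$

Fix $z$. Every nonzero eigenvalue $\kappa$ of $A_z(c)$ satisfies $\Delta(z/\kappa)=0$. The nonzero analytic function $s\mapsto\Delta(sz)$ has at most countably many zeros, and it does not depend on $c$. The ordered eigenvalues of $A_z(c)$ are continuous on the connected manifold $M$, so they are constant. Thus $M$ is isoparametric.

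Use (I1) to write $M=M_0\times\mathbb R^k$. The position vector of $M_0$ is a parallel normal field, so $c=E(c)z^0$ for a fixed $z^0$. After translating the variable $z$ by $z^0$, equation (2) becomes

$$T(E(c)z,w)=(E(c)f_T(z),w).\tag{6}$$

By (I2), this describes $T$ on all of $\mathbb R^d$. By Lemma 3, every $f_T$ commutes with the Weyl group $W$ of $M_0$.

**Step 5: the Weyl group.** Place distinct indices $i,j$ in the same class if, for every $T$, the derivatives $f_{T,i}'$ and $f_{T,j}'$ equal the same constant, which may depend on $T$. The coordinate subspaces $L_a$ of these classes are the joint eigenspaces of the family $\{Df_T(z):T\in G,\ z\in\mathbb R^r\}$. For $\sigma\in W$,

$$Df_T(\sigma z)=\sigma\,Df_T(z)\,\sigma^{-1},$$

so $W$ permutes the $L_a$.

Let $\sigma\in W$ be a reflection, and call a normal to its mirror a *root*. If $\sigma$ preserves every $L_a$, its root lies in one of them. Otherwise it exchanges two orthogonal spaces $L_a,L_b$. Then $I-\sigma$ has rank one and is injective on $L_a$. So both spaces are lines, and the root is proportional to $e_i\pm e_j$, where $e_i$ now denotes the standard basis of $\mathbb R^r$.

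Suppose that $\dim L_a\ge2$. On $L_a$, the map $f_T$ has the form $z\mapsto\rho_Tz+b_T$. Let $R_a$ be the span of the roots lying in $L_a$. Commutation with their reflections gives $b_T\perp R_a$. The projection of $f_T(z^0)-z^0$ onto $R_a$ is therefore a multiple of the projection of $z^0$. These displacements span $\mathbb R^r$, so $\dim R_a\le1$. Rotate the basis of $L_a$ so that $R_a$ lies in a coordinate axis. The maps $f_T$ remain componentwise.

Every root is now proportional to $e_i$ or to $e_i\pm e_j$. Join $i$ and $j$ when a root of the second kind occurs, and consider a connected component of this graph. After changing signs along a spanning tree, $W$ contains all permutations of that component. The component has type B if some $e_i$ is a root. Otherwise it has type D if some $e_i+e_j$ is a root, and type A if none is.

By (I4), $\mathbb R^{d-k}$ splits into the corresponding spectral spaces. Commutation with $W$ makes the functions $f_{T,i}$ equal within each block, and odd in types B and D. Regarding $\mathbb R^k$ as $k$ further lines of type A, equation (6) places $G$ in a spectral group. ∎
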